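# On posterior consistency for the Student-$t$ linear regression model with few residual degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the independence Jeffreys prior, Student-$t$ linear regression has a proper posterior as soon as the sample size $n$ exceeds the number of covariates $p$. This article determines how large $n-p$ must be for this posterior to learn the degrees of freedom $\nu$. If $n-p\approx n^{\alpha}$, the critical value of $\alpha$ is $0$ for $\nu\le2$, $1-2/\nu$ for $2\le\nu\le8$ and $3/4$ for $\nu\ge8$. Above this value, the posterior of $\nu$ is consistent for every design of full rank. Below it, Gaussian designs make Student-$t$ errors indistinguishable from normal errors, and the posterior of $\nu$ converges to the prior truncated to $\nu>2/(1-\alpha)$.

## 1 Introduction

Student-$t$ errors with unknown degrees of freedom $\nu$ let the data decide how much protection against outliers a regression needs. Fonseca et al. (2008) derived the Jeffreys-rule and independence Jeffreys priors for this model. Vallejos and Steel (2013) proved that the first gives an improper posterior, and that propriety would require removing all $\nu\le p/(n-p)$ from its support. They recommend the second, for which $n>p$ and a design of full rank suffice (Fernández and Steel, 1999). Later work treats reference priors (He et al., 2021) and robustness and efficiency (Gagnon and Hayashi, 2023), with $p$ fixed. In simulations, Ng et al. (2026) find that several point estimators of $\nu$, including the joint posterior mode, deteriorate as $p/n$ grows.

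This article asks when the recommended posterior is informative about $\nu$, assuming only full rank, as the propriety results do. The answer is governed by
$$
\alpha^*(\nu)=\begin{cases}0,&0<\nu\le2,\\ 1-2/\nu,&2\le\nu\le8,\\ 3/4,&\nu\ge8.\end{cases}
$$
It is shown that $n-p\ge n^\alpha$ with $\alpha>\alpha^*(\nu)$ gives consistency for every design, and that this exponent cannot be lowered. In particular, $p/n$ may tend to one. We know of no earlier consistency result for this posterior with growing $p$.

The obstacle is that residuals look more normal than errors, an effect known as supernormality (Gnanadesikan, 1977). Random projections of general vectors in $\mathbb R^n$ are nearly normal up to a dimension of order $\log n/\log\log n$ (Diaconis and Freedman, 1984; Meckes, 2012; Reeves, 2016). For independent Student-$t$ coordinates with $\nu>2$, the range found here is polynomial and holds in total variation. On the positive side, Anscombe (1961) estimates the kurtosis of the errors from residuals, and Fan et al. (2026) use moments to learn the law of independent regression coefficients from a sublinear number of observations. Our Lemma 3 is in the same spirit. Reaching exponents below $3/4$ needs a different device, based on outliers.

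Section 2 sets out the model and some standard inequalities. Consistency is proved in Section 3 and its failure in Section 4. Section 5 contains final remarks.

## 2 Bayesian Student-$t$ linear regression model

Let $y=X\beta+\sigma\epsilon$, where $X$ is $n\times p$ of rank $p$ and $d=n-p\ge1$. The errors are $\epsilon_j=\sqrt{w_j}\,g_j$, where $g_j\sim N(0,1)$ and $1/w_j\sim\mathrm{Ga}(\nu/2,\nu/2)$ are all independent. Normal errors ($w_j=1$) are labelled $\nu=\infty$. The prior is
$$
\pi(\beta,\sigma^2,\nu)\propto\sigma^{-2}\pi(\nu),\tag{1}
$$
where $\pi(\nu)$ is a positive continuous probability density on $(0,\infty)$ which is $O(\nu^{-1/2})$ at zero. This includes the independence Jeffreys prior (Fonseca et al., 2008), for which
$$
\pi(\nu)\propto\sqrt{\frac{\nu}{\nu+3}}\sqrt{\Psi'\Big(\frac\nu2\Big)-\Psi'\Big(\frac{\nu+1}2\Big)-\frac{2(\nu+3)}{\nu(\nu+1)^2}},
$$
with $\Psi'$ the trigamma function. The prior and posterior laws of $\nu$ are written $\Pi$ and $\Pi(\cdot\mid y)$.

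Let $U$ be a $d\times n$ matrix with orthonormal rows and $UX=0$. Denote its columns by $u_j$, and put $P=U'U$ and $h_j=P_{jj}$, so that $\sum_jh_j=d$. The statistic
$$
T=Uy/|Uy|=U\epsilon/|U\epsilon|
$$
is a maximal invariant under $y\mapsto cy+X\beta$, $c>0$. Its law $Q_\nu$ given $X$ has a density $q_\nu$ with respect to $Q_\infty$, the uniform law on the sphere.

Integrating out $\beta$ leaves the likelihood of $Uy$, as in Harville (1974). If $f_\nu$ is the density of $U\epsilon$, then $\int_0^\infty\sigma^{-d-1}f_\nu(Uy/\sigma)\,d\sigma\propto|Uy|^{-d}q_\nu(T)$. Hence
$$
\pi(\nu\mid y)\propto\pi(\nu)\,q_\nu(T).\tag{2}
$$

Throughout, $n$ is large and $\ell=\log n$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or $X$, and are uniform over the stated range of $\nu$. The symbol $\|\cdot\|$ means operator norm for matrices and total variation distance for laws, and $\|\cdot\|_F$ is the Frobenius norm. The following known inequalities are used.

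**(I1)** If $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, then $\|S\|\le8(\|ES\|+L\ell)$ with probability at least $1-1/n$ (Tropp, 2012, Theorem 1.1).

**(I2)** If $z\sim N(0,S)$, then $\Pr(|z|^2\le\frac12\operatorname{tr}S)\le\exp\{-\operatorname{tr}S/(16\|S\|)\}$, and $\Pr(|z|^2>5x\|S\|)\le e^{-x}$ for $x\ge\operatorname{rank}S$ (Laurent and Massart, 2000, Lemma 1). Also, $|z|^2$ is stochastically increasing in $S$.

**(I3)** For independent centred $\xi_j$ with bounded fourth moments, $E(\sum_jv_j\xi_j)^4\le C|v|^4$ and $E(\sum_{j\ne k}G_{jk}\xi_j\xi_k)^4\le C\|G\|_F^4$. Both follow from Burkholder's inequality.

**(I4)** If $S$ is a sum of independent centred vectors of seminorm at most $L$, then $(E\|S\|_*^q)^{1/q}\le C_q(E\|S\|_*+L)$, where $\|\cdot\|_*$ is the seminorm (Ledoux and Talagrand, 1991, Theorem 6.20).

**(I5)** A polynomial $F$ of degree at most four in normal variables satisfies $E|F-EF|^{2q}\le C_q(\operatorname{Var}F)^q$ (Janson, 1997, Theorem 5.10).

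## 3 Posterior consistency

The main positive result needs no condition on the leverages or the conditioning of $X$.

**Theorem 1.** *Let the data have $\nu_0\in(0,\infty)$ degrees of freedom, and let $d\ge n^\alpha$ for some fixed $\alpha>\alpha^*(\nu_0)$. Under the prior (1), for every $\delta>0$,*
$$
E\,\Pi(|\nu-\nu_0|>\delta\mid y)\to0\qquad(n\to\infty),
$$
*uniformly over $\beta$, $\sigma$ and all designs of rank $p$.*

The proof uses two auxiliary estimators. The first measures how quickly a trimmed residual sum of squares (Rousseeuw, 1984) falls as observations are deleted. In an arbitrary design, large errors can mask each other by acting in the same residual direction. This is prevented by the following version of the changes of basis of Lewis (1978) and Forster (2002), which handles all tail exponents at once. Indices with $u_j=0$ are omitted in Lemmas 1 and 2.

**Lemma 1.** *There is an invertible matrix $A$ with $Au_j=b_j\theta_j$, $|\theta_j|=1$, $b_j>0$ and $\max_jb_j=1$, such that, with $N_s=\sum_jb_j^s$,*
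$$
\Big\|\sum_jb_j^s\theta_j\theta_j'\Big\|\le C\ell^2N_s/d\quad\text{for all }s\in[n^{-3},n],\tag{3}
$$
$$
\max_j(\theta_j'x)^2\ge|x|^2/d\quad\text{for all }x\in\mathbb R^d.\tag{4}
$$
*In particular, $N_s\ge cd/\ell^2$ for these $s$.*

*Proof.* Let $\mathcal G$ consist of the points $n^{-3}(1+1/\ell)^i\le n$, $i=0,1,\dots$, so that $|\mathcal G|\le C\ell^2$. Minimize
$$
\sum_{s\in\mathcal G}s^{-1}\log\sum_j|Au_j|^s
$$
subject to $\det A=1$. Each term is at least $\log(\|A\|_F/\sqrt n)$, so the minimum is attained. Differentiating along $e^{tH}A$, for symmetric $H$ of trace zero, gives
$$
\sum_{s\in\mathcal G}\sum_j\frac{b_j^s}{N_s}\theta_j\theta_j'=\frac{|\mathcal G|}{d}I_d.
$$
This identity survives rescaling $A$ to make $\max_j b_j=1$. It yields (4), and also (3) for $s\in\mathcal G$. The power mean inequality and $N_s\ge1$ give
$$
N_{(1+1/\ell)s}\ge n^{-1/\ell}N_s^{1+1/\ell}\ge N_s/e.\tag{5}
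$$
Since $b_j^s$ is nonincreasing in $s$, (3) extends between grid points. Finally, the left side of (3) is at least one. ∎

**Lemma 2.** *Let $d\ge n^\alpha$ with $0<\alpha<1$, and fix $2<\nu_1<2/(1-\alpha)$. For each design there is a function $\hat\nu$ of $T$ such that, for every $\delta>0$,*
$$
\sup_{n^{-2}\le\nu<\infty}Q_\nu\big(|\hat\nu-\min(\nu,\nu_1)|>\delta\big)=O(1/n).
$$

*Proof.* Put $z=AU\epsilon$. Given $w$, it is normal with covariance $\Sigma=\sum_jb_j^2w_j\theta_j\theta_j'$. Let $V_J=\operatorname{span}\{\theta_j:j\in J\}$ and
$$
R_k=\min_{|J|\le k}\operatorname{dist}(z,V_J)^2,\qquad D_k=(R_k-R_{k\ell^4})/k.
$$
With $\gamma=(\alpha-1+2/\nu_1)/4>0$ and $k_0=\lfloor n^\gamma\rfloor$, define
$$
Z=\frac{\log(D_{k_0}/D_{k_0^2})}{2\log k_0},\qquad\hat\nu=\frac1{\max(Z,1/\nu_1)}.
$$
These are unchanged by rescaling $z$, so they are functions of $T$. Below, $k\in\{k_0,k_0^2\}$, so $k\le\sqrt d$. Each random bound holds outside an event of probability $O(1/n)$. Put $B=N_2/d$ if $\nu>2$, and $B=0$ otherwise.

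First let $\nu\le\bar\nu=8\nu_1/\gamma$. Rescale the $w_j$ so that $1/w_j\sim\mathrm{Ga}(\nu/2,1)$. Then $\Pr(w_j>x)\asymp x^{-\nu/2}$, uniformly in $x\ge1$ and $\nu\le\bar\nu$. For $k/\ell\le t\le k\ell^3$, set
$$
L_t=(N_\nu/t)^{2/\nu}\ge1,\qquad J_t=\{j:b_j^2w_j>L_t\}.
$$
Indices enter $J_t$ independently, with probabilities of order $tb_j^\nu/N_\nu$. Chernoff's bound gives $|J_t|\asymp t$ for each such $t$.

*Lower bound from the outliers.* Take $t=k\ell^3$ and $S=\sum_{j\in J_t}\theta_j\theta_j'$. By (3), $\|ES\|\le Ct\ell^2/d\le1$, so $\|S\|\le C\ell$ by (I1). Since $\operatorname{tr}S=|J_t|\ge\operatorname{rank}S$, eigenvalues below $1/2$ account for at most half of the trace. The other eigenvectors therefore span a space $F\subset V_{J_t}$ of dimension at least $ck\ell^2$. On $F$, we have $x'\Sigma x\ge L_t|x|^2/2$.

For $|J|\le k$, the space $F\cap V_J^\perp$ still has dimension at least $ck\ell^2$. Apply (I2) given $w$, with a union bound over at most $(n+1)^k$ sets $J$. For all of them, the projection of $z$ on $F\cap V_J^\perp$ has squared length at least $kL_t$. Adjoining $J_t$ to the set that attains $R_k$ thus lowers the squared distance by at least $kL_t$. Hence
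$$
D_k\ge L_{k\ell^3}=\ell^{-6/\nu}L_k.\tag{6}
$$

*Lower bound from the bulk.* Let $\nu>2$, and obtain $\Sigma_1\preceq\Sigma$ by replacing $w_j$ with $\min(w_j,1)$. Then $\|\Sigma_1\|\le C\ell^2B$ by (3), and $\operatorname{tr}\Sigma_1\ge cN_2=cdB$ by Hoeffding's inequality. Compressing $\Sigma_1$ to $V_J^\perp$, for $|J|\le k$, removes at most $Ck\ell^2B$ from its trace. By (I2), $R_k\ge cdB$ except with probability $(n+1)^ke^{-cd/\ell^2}$. Applying (4) to the optimal residual gives $R_{i+1}\le(1-1/d)R_i$. Therefore
$$
D_k\ge(R_k-R_{2k})/k\ge R_k/(2d)\ge cB.\tag{7}
$$

*Upper bound.* Take $t=k/\ell$, so that $|J_t|\le k$. Obtain $z_0$ and $\Sigma_0$ from $z$ and $\Sigma$ by dropping the terms in $J_t$. Let $s=\min\{2,\nu/(1+1/\ell)\}$. Then $Ew_j^{s/2}=\Gamma(\frac{\nu-s}2)/\Gamma(\frac\nu2)\le C\ell$. Since $x\le L_t^{1-s/2}x^{s/2}$ for $0\le x\le L_t$, (3) gives
$$
\|E\Sigma_0\|\le C\ell^3L_t^{1-s/2}N_s/d.
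$$
If $s=2$, the right side is $C\ell^3B$. Otherwise, $N_s\le eN_\nu$ by (5) and $L_t^{-s/2}\le et/N_\nu$, so the right side is at most $L_t$. In both cases, (I1) gives $\|\Sigma_0\|\le C\ell^3(L_t+B)$.

If $J$ attains $R_{k\ell^4}$, then
$$
kD_k\le\operatorname{dist}(z_0,V_{J_t})^2-\operatorname{dist}(z_0,V_{J_t\cup J})^2\le|\operatorname{proj}_{V_{J_t\cup J}}z_0|^2.
$$
By (I2) with $x=k\ell^6$, the last term is at most $5k\ell^6\|\Sigma_0\|$ simultaneously for all $|J|\le k\ell^4$. Hence
$$
D_k\le\ell^{10}(\ell^{2/\nu}L_k+B).\tag{8}
$$

*Conclusion.* Together, (6)–(8) show that
$$
\nu\,\big|\log D_k-\log\max(L_k,B)\big|\le C\log\ell.
$$
The ratio $\max(L_{k_0},B)/\max(L_{k_0^2},B)$ is at most $k_0^{2/\nu}$, with equality if $B\le L_{k_0^2}$. This condition is trivial for $\nu\le2$. For $2<\nu\le\nu_1$, Hölder's inequality gives $N_2\le n^{1-2/\nu}N_\nu^{2/\nu}$, so
$$
B/L_{k_0^2}\le n^{1-2/\nu_1}k_0^2/d\le1.
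$$
Thus $\nu Z=1+o(1)$ uniformly for $\nu\le\nu_1$, and $\nu Z\le1+o(1)$ uniformly for $\nu_1\le\nu\le\bar\nu$.

For $\nu>\bar\nu$, keep the original scaling of the $w_j$. Their moments of order $\bar\nu/4$ are uniformly bounded, so $\max_jw_j\le n^{\gamma/\nu_1}$. Then $\|\Sigma\|\le C\ell^2n^{\gamma/\nu_1}B$, and the argument for (8), with no terms dropped, gives $D_k\le\ell^{10}n^{\gamma/\nu_1}B$. The proof of (7) still applies, because $\Pr(w_j\ge1/2)\ge1/2$. It follows that $Z\le1/(2\nu_1)+o(1)$, so $\hat\nu=\nu_1$. ∎

The second estimator reweights the kurtosis statistic of Anscombe (1961). The weights limit the influence of any single error, whatever the design.

**Lemma 3.** *Fix $\nu_2>8$ and suppose that $\tau=n^3/d^4\to0$. For each design there is a function $\hat\kappa$ of $T$ such that, for all $\delta,q>0$,*
$$
\sup_{\nu_2\le\nu\le\infty}Q_\nu\Big(\Big|\hat\kappa-\frac6{\nu-4}\Big|>\delta\Big)=O(\tau^q+n^{-1/2}\tau^{1/4}).
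$$

*Proof.* Call an event negligible if its probability has the stated order for every $q$. Note that $n/d^2=n^{-1/2}\tau^{1/2}$ and $n^4/d^6=n^{-1/2}\tau^{3/2}$. Rescale so that $Ew_j=1$. Then $Ew_j^4\le C$ and $v=\operatorname{Var}w_j=2/(\nu-4)$.

Let $r=P\epsilon$ and $\hat s^2=|r|^2/d$. The indices $i,l$ run over $\{i:h_i\ge d/(2n)\}$, while $j,k$ are unrestricted. Put $H=\sum_ih_i\in[d/2,d]$ and $f_i=\sum_jP_{ij}^4\in[h_i^4,h_i^2]$. With weights $\omega_i=h_i/f_i$, define
$$
W(x)=\sum_i\omega_i(r_i^4-6xh_ir_i^2+3x^2h_i^2),\qquad\hat\kappa=\frac{W(\hat s^2)}{H\hat s^4}.
$$
This estimator is scale invariant, so it is a function of $T$.

*Bounds on the design.* The sum $\Lambda=\sum_i\omega_ih_i^2$ lies in $[d/2,\,2n^2/d]$. The matrix $G_{jk}=\sum_i\omega_iP_{ij}^2P_{ik}^2$ is positive semidefinite with trace $H$. Since $P_{ij}^2\le\sqrt{f_i}$,
$$
G_{jj}\le\sum_i\frac{P_{ij}^2}{h_i}\le\frac{2n}d,\qquad\sum_kG_{jk}\le\sum_i\frac{P_{ij}^2}{h_i^2}\le\frac{4n^2}{d^2}.
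$$
Consequently,
$$
\sum_jG_{jj}^2\le2n,\qquad\|G\|_F^2\le\|G\|\operatorname{tr}G\le4n^2/d.\tag{9}
$$

*Conditional means.* Given $w$, the vector $r$ is normal with covariance $\Omega=\sum_jw_jP_jP_j'$, where $P_j$ is the $j$th column of $P$. Put $\Delta_i=\Omega_{ii}-h_i$ and
$$
M=\sum_i\omega_i\Delta_i^2=\sum_{j,k}G_{jk}(w_j-1)(w_k-1).
$$
By (9), the diagonal part has mean $vH$ and variance at most $Cn$. By (I3), the remainder has fourth moment at most $Cn^4/d^2$. Also, (I3) applied to $\epsilon'P\epsilon$ gives $E(\hat s^2-1)^4\le C/d^2$. For fixed small $\eta>0$, outside a negligible event,
$$
|M-vH|\le\eta d,\qquad\Lambda(\hat s^2-1)^2\le\eta d.\tag{10}
$$

*Conditional variances.* Define the seminorm $\|\Omega\|_*=(\sum_{i,l}\omega_i\omega_l\Omega_{il}^4)^{1/4}$. Then $\|P_jP_j'\|_*^4=G_{jj}^2$, and $2\omega_i\omega_l\le\omega_i^2+\omega_l^2$ gives
$$
\|P\|_*^4\le\sum_i\omega_i^2f_i\le\sum_ih_i^{-2}\le4\tau d^2.
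$$
Applying (I3) to each entry of $\Omega-P$ yields $E\|\Omega\|_*^4\le C(\|P\|_*^4+\|G\|_F^2)\le C\tau d^2$.

Replace $w_j$ by zero whenever $w_j^4G_{jj}^2>\tau^{1/4}d^2$, and call the resulting matrix $\bar\Omega$. By (9) and Markov's inequality, $\bar\Omega\ne\Omega$ is negligible. Moreover, $\|\bar\Omega\|_*\le\|\Omega\|_*$, because
$$
\|\Omega\|_*^4=\sum_{j_1,\dots,j_4}\Big(\sum_i\omega_iP_{ij_1}\cdots P_{ij_4}\Big)^2w_{j_1}\cdots w_{j_4}.
$$
By (I4), applied to $\bar\Omega-E\bar\Omega$, every moment of $\|\bar\Omega\|_*^4/(\tau^{1/4}d^2)$ is bounded. Outside a negligible event, therefore,
$$
\|\Omega\|_*^4\le\tau^{1/8}d^2.\tag{11}
$$

*Conclusion.* The Hermite expansion
$$
r_i^4-6h_ir_i^2+3h_i^2=(r_i^4-6\Omega_{ii}r_i^2+3\Omega_{ii}^2)+6\Delta_i(r_i^2-\Omega_{ii})+3\Delta_i^2
$$
and the Cauchy–Schwarz inequality give
$$
E(W(1)\mid w)=3M,\qquad\operatorname{Var}(W(1)\mid w)\le24\|\Omega\|_*^4+72M\|\Omega\|_*^2.
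$$
Similarly, $Y=\sum_i\omega_ih_i(r_i^2-h_i)$ has $|E(Y\mid w)|\le\sqrt{\Lambda M}$ and $\operatorname{Var}(Y\mid w)\le2\Lambda\|\Omega\|_*^2$. By (10), (11) and (I5), we have $|W(1)-3M|\le\eta d$ and $|Y|\le C\sqrt{\Lambda d}$ outside a negligible event. Finally,
$$
W(\hat s^2)=W(1)-6(\hat s^2-1)Y+3(\hat s^2-1)^2\Lambda.
$$
Hence $|\hat\kappa-3v|\le C\sqrt\eta$, with $C$ independent of $\eta$. ∎

*Proof of Theorem 1.* We may take $\alpha<1$ and $\delta$ small. Let $\mathcal B=\{\nu:|\nu-\nu_0|>\delta\}$.

If $\nu_0<2/(1-\alpha)$, choose $\nu_1>\nu_0+\delta$ in Lemma 2, and put $\mathcal A=\{|\hat\nu-\nu_0|\le\delta/2\}$. Otherwise $\alpha\le1-2/\nu_0$, which forces $\alpha>3/4$. In that case, choose $8<\nu_2<\nu_1<2/(1-\alpha)$, and put
$$
\mathcal A=\Big\{\hat\nu>\frac{\nu_1+\nu_2}2,\ \Big|\hat\kappa-\frac6{\nu_0-4}\Big|\le\eta\Big\},
$$
with $\eta$ sufficiently small in terms of $\nu_0$ and $\delta$. Here Lemma 2 excludes $\nu\le\nu_2$, and Lemma 3 excludes the rest of $\mathcal B$, with $\tau\le n^{3-4\alpha}$ and $q$ large. Since $\Pi(\nu<n^{-2})=O(1/n)$, in both cases there is $c_0>0$ with
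$$
Q_{\nu_0}(\mathcal A)\to1,\qquad\int_{\mathcal B}Q_\nu(\mathcal A)\pi(\nu)\,d\nu=O(n^{-1/2-2c_0}).\tag{12}
$$

The rest is a testing argument in the manner of Schwartz (1965). For $\nu\in\mathcal I=[\nu_0,\nu_0+n^{-1/2-c_0}]$, the Kullback–Leibler divergence between the laws of $w$ under $\nu_0$ and $\nu$ is $O(n^{-2c_0})$. Thus $\|Q_\nu-Q_{\nu_0}\|\to0$ uniformly on $\mathcal I$. Let $\phi=1_{\mathcal A}\Pi(\mathcal B\mid y)$. By (2),
$$
\Pi(\mathcal I)\{E_{\nu_0}\phi-o(1)\}\le\int E_\nu\phi\ \pi(\nu)\,d\nu=\int_{\mathcal B}Q_\nu(\mathcal A)\pi(\nu)\,d\nu.
$$
Since $\Pi(\mathcal I)\ge cn^{-1/2-c_0}$, (12) gives $E_{\nu_0}\phi\to0$. As $Q_{\nu_0}(\mathcal A)\to1$, the theorem follows. ∎

In particular, $n-p\ge n^{3/4+\eta}$ for some $\eta>0$ gives consistency at every $\nu_0$. The Jeffreys-rule prior behaves very differently. By Theorem 1 of Vallejos and Steel (2013), any restriction of $\nu$ that makes its posterior proper must exclude $(0,p/d]$. Every such repair is therefore inconsistent at $\nu_0$ when $\limsup d/n<1/(1+\nu_0)$.

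## 4 Posterior inconsistency

Call a design *Gaussian* if its rows are independent draws from a nondegenerate centred normal law, independent of the errors. Its column space is then uniformly distributed, so $U$ may be taken Haar distributed. For $2<\nu<\infty$, let
$$
d_n(\nu)=\min\{n^{3/4},\ n^{1-2/\nu}\log n\}.
$$
For $\nu\ne8$, this is the exact order of the threshold for detecting non-normality, and Gaussian designs are least favourable.

**Theorem 2.** *Fix $\nu\in(2,\infty)$.*

*(i) If the design is Gaussian and $d/d_n(\nu)\to0$, then $E_X\|Q_\nu-Q_\infty\|\to0$.*

*(ii) If $\nu\ne8$ and $d/d_n(\nu)\to\infty$, then $\|Q_\nu-Q_\infty\|\to1$ uniformly over designs of rank $p$.*

Part (i) uses the second moment of the density, expressed through two independent copies of the projected vector. Reeves (2016) uses this device for projection matrices with independent normal entries. For orthogonal projections it takes the following form.

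**Lemma 4.** *Let $2\le d\le n-2$ and let $U$ be Haar distributed. Let $\xi,\tilde\xi$ be independent with a law $\mu$ that has a bounded density $\varphi$ with respect to the uniform law on the unit sphere of $\mathbb R^n$. Let $q^\mu$ be the $Q_\infty$-density of $U\xi/|U\xi|$ given $U$. Put $\rho=\xi'\tilde\xi$ and $\zeta=\operatorname{artanh}\rho$. Then*
$$
E_U\int(q^\mu)^2\,dQ_\infty=\frac{E_\mu K(\rho)}{E_{\rm unif}K(\rho)},
$$
*where $K(\rho)$ lies between $e^{(d-1)\zeta}$ and $e^{d\zeta}$.*

*Proof.* Let $m=d-1$. Take $\xi$ uniform for the moment, with $T=U\xi/|U\xi|$. Then $q^\mu(T)=E\{\varphi(\xi)\mid U,T\}$. The left side is therefore $E\varphi(\xi)\varphi(\tilde\xi)$, where $\tilde\xi$ is a conditionally independent copy of $\xi$ given $(U,T)$. It remains to find the density of this pair relative to an independent uniform pair. Both laws are rotation invariant, so it suffices to compare the laws of $\rho$.

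Let $t=U'T$ and $V=\ker U\oplus\mathbb Rt$, which has dimension $n-m$. Write $\xi$ as a normalized standard normal vector. Given $(U,T)$, that vector is standard normal on $\ker U$ and has an independent $\chi_d$ component along $t$. Thus $\xi$ has density proportional to $(t'\xi)_+^m$ on the sphere of $V$.

Given $V$, the vector $t$ is uniform on that sphere. Averaging over $t$, the pair has density proportional to $\psi(\rho)=E[(Z_1)_+^m(Z_2)_+^m]$ there, where $Z_1,Z_2$ are standard normal with correlation $\rho$. For independent uniform unit vectors in dimension $N$, the density of $\rho$ is proportional to $(1-\rho^2)^{(N-3)/2}$. The required density is therefore proportional to $(1-\rho^2)^{-m/2}\psi(\rho)$.

Substituting $Z_1=\sqrt s\,e^{u/2}$ and $Z_2=\sqrt s\,e^{-u/2}$, as in Fisher (1915), and then $\cosh u=1+(1-\rho)x^2$, gives
$$
\psi(\rho)\propto(1-\rho^2)^{m+1/2}\int_0^\infty\frac{du}{(\cosh u-\rho)^{d}}\propto(1+\rho)^{m+1/2}F(\rho),
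$$
where
$$
F(\rho)=\int_0^\infty(1+x^2)^{-d}\{1+(1-\rho)x^2/2\}^{-1/2}dx.
$$
We may thus take $K(\rho)=e^{m\zeta}(1+\rho)^{1/2}F(\rho)/F(0)$. The bounds follow because $F(\rho)/F(0)$ lies between $1$ and $(1-\rho)^{-1/2}$. ∎

*Proof of Theorem 2.* (i) Deleting rows of $U$ cannot increase the distance, so we may assume that $d\to\infty$. Rescale so that $E\epsilon_j^2=1$. Choose $a_n\to\infty$ with $a_n\le\ell$ and $a_n^2d=o(d_n(\nu))$, and put $b=a_nn^{1/\nu}$. Let $\delta_n=a_nn^{-1/2}$ if $\nu>4$, and $\delta_n=\ell^{-3}$ if $\nu\le4$. In both cases $\delta_nd^2/n\to0$. The event
$$
\mathcal E=\Big\{\max_j|\epsilon_j|\le b,\ \big||\epsilon|^2/n-1\big|\le\delta_n\Big\}
$$
has probability tending to one. For its second condition, use Chebyshev's inequality if $\nu>4$ and the Marcinkiewicz–Zygmund law of large numbers otherwise.

Let $\mu$ be the law of $\epsilon/|\epsilon|$ given $\mathcal E$. The conditioned $\epsilon$ has Lebesgue density at most $C^n$ and lies in a ball of volume at most $C^n$, so $\varphi\le C^n$. It suffices to show that the ratio in Lemma 4 is at most $1+o(1)$, since then $E\int(q^\mu-1)^2dQ_\infty\to0$.

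Under both laws in that ratio, $\rho$ is symmetric. With $m=d-1$, we have $0\le e^{-m|\zeta|}-e^{-d|\zeta|}\le1/d$ and $|\zeta|\ge|\rho|$. The ratio is therefore at most
$$
\frac{E_\mu e^{d\zeta}+1/d}{E_{\rm unif}\cosh(m\rho)-1/d}.\tag{13}
$$

*The denominator.* Put $\lambda=m^2/(2n)$. The moments of the uniform law give
$$
E_{\rm unif}\cosh(m\rho)=\sum_{k\ge0}\frac{\lambda^k}{k!}\prod_{i=0}^{k-1}\Big(1+\frac{2i}n\Big)^{-1}\ge\sum_{k\ge0}\frac{\lambda^k}{k!}e^{-k(k-1)/n}\ge e^{\lambda-\lambda^2/n}.
$$
The last step is Jensen's inequality for the Poisson law. Since $d^4/n^3\to0$, this bound is $(1+o(1))e^{d^2/(2n)}$.

*The overlap.* We claim that, for $t=Md$ with $M>0$ fixed,
$$
E_\mu e^{t\rho}\le(1+o(1))e^{t^2/(2n)}.\tag{14}
$$
Let $s=t/\{n(1-\delta_n)\}$, and let $Y$ be the product of two independent copies of $\epsilon_11\{|\epsilon_1|\le b\}$. Average over the signs of the errors and use $\cosh x\le1+x^2/2+x^4e^{|x|}$. This gives
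$$
\Pr(\mathcal E)^2E_\mu e^{t\rho}\le(E\cosh sY)^n\le\exp\{ns^2/2+ns^4e^{sb^2}EY^4\}.
$$
The first term in the exponent is $t^2/(2n)+o(1)$.

If $\nu\ge8$, then $sb^2\to0$ and the second term is $O(d^4/n^3)$. If $\nu<8$, then $sb^2=o(\ell)$, while
$$
ns^4\le n^{1-8/\nu+o(1)},\qquad EY^4\le n^{2(4/\nu-1)_++o(1)}.
$$
The second term is then at most $n^{\max(-1,\,1-8/\nu)+o(1)}$. It vanishes in both cases, which proves (14).

*The numerator.* Since $d^{4/3}=o(n)$, there is $\rho_1$ with $d/n+1/d=o(\rho_1)$ and $d\rho_1^3\to0$. Split $E_\mu e^{d\zeta}$ into three parts.

On $\{\rho\le\rho_1\}$ we have $\zeta\le\rho+\rho_1^3$. By (14), this part is at most $(1+o(1))e^{d^2/(2n)}$.

On $\{\rho_1<\rho\le1/2\}$ we have $\zeta\le3\rho-\rho_1$. This part is at most $2\exp\{9d^2/(2n)-d\rho_1\}$, which tends to zero.

For the last part, (14) gives $\Pr_\mu(\rho>1/2)\le2e^{-Md/4}$ for every fixed $M$ and large $n$. A spherical cap of chordal radius $x\le1$ has uniform measure at most $x^{n-1}$, so $\Pr_\mu(|\xi-\tilde\xi|\le x)\le(Cx)^{n-1}$. Since $e^{2\zeta}\le4/|\xi-\tilde\xi|^2$ and $d=o(n)$, integration gives $E_\mu e^{2d\zeta}\le C^d$. By the Cauchy–Schwarz inequality with $M$ large, the part over $\{\rho>1/2\}$ also tends to zero.

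Thus (13) is at most $1+o(1)$, which proves (i).

(ii) For $\nu>8$, apply Lemma 3. For $2<\nu<8$, consider the largest squared studentized residual, $\max_{h_j>0}r_j^2/(h_j\hat s^2)$, with $r$ and $\hat s^2$ as in Lemma 3. Under $Q_\infty$ it is $O_P(\ell)$. Under $Q_\nu$ we have $\hat s^2=O_P(1)$ and, for fixed $M$, convexity gives
$$
\sum_j\Pr(h_jw_j>M\ell)\ge c\sum_j\Big(\frac{h_j}{M\ell}\Big)^{\nu/2}\ge cn\Big(\frac d{nM\ell}\Big)^{\nu/2}\to\infty.
$$
Hence $\max_jh_jw_j/\ell\to\infty$ in probability. Given $w$, the variable $r_j/\sqrt{h_j}$ is normal with variance at least $h_jw_j$. The statistic divided by $\ell$ therefore diverges in probability. ∎

Below the threshold the data can still rule out very heavy tails, and this is all that the posterior learns about $\nu$.

**Theorem 3.** *Let the design be Gaussian, let the data have $\nu_0$ degrees of freedom, and suppose that $\log d/\log n\to\alpha$ with $0<\alpha<\alpha^*(\nu_0)$. Put $\nu_\alpha=2/(1-\alpha)$. Under the prior (1),*
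$$
\big\|\Pi(\cdot\mid y)-\Pi(\cdot\mid\nu>\nu_\alpha)\big\|\to0\quad\text{in probability.}
$$

*Proof.* Theorem 2(i) applies to every $\nu>\nu_\alpha$, including $\nu_0$. We may therefore work with $T\sim Q_\infty$. Dominated convergence gives
$$
E\int_{\nu_\alpha}^\infty|q_\nu(T)-1|\,\pi(\nu)\,d\nu\to0.\tag{15}
$$
Fix $2<\nu_*<\nu_1<\nu_\alpha$. Let $\bar Q$, with density $\bar q$, be the mixture of the $Q_\nu$ over $\Pi(\cdot\mid\nu\le\nu_*)$. Lemma 2, with an exponent slightly below $\alpha$, shows that $\|\bar Q-Q_{\nu_0}\|\to1$ uniformly in $X$. Hence $E_X\|\bar Q-Q_\infty\|\to1$, which means that $E\min\{\bar q(T),1\}\to0$.

The integral of $q_\nu(T)\pi(\nu)$ over $(\nu_*,\nu_\alpha]$ has expectation $\Pi((\nu_*,\nu_\alpha])$, which is arbitrarily small for $\nu_*$ near $\nu_\alpha$. Thus $\int_0^{\nu_\alpha}q_\nu(T)\pi(\nu)\,d\nu\to0$ in probability. Together with (2) and (15), this proves the theorem. ∎

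For example, let $n-p\approx\sqrt n$ with a Gaussian design. The posterior is consistent at every $\nu_0<4$. For every $\nu_0>4$, it converges to the prior restricted to $(4,\infty)$.

This failure is not caused by the prior. By Theorem 2(i), no invariant estimator can be consistent at two values of $\nu$ that both have $\alpha^*(\nu)>\alpha$. Theorems 2(i) and 3 also hold when an intercept is added to a Gaussian design, because the new $T$ is a function of the old $T$ and the design.

## 5 Concluding remarks

One residual degree of freedom makes the independence Jeffreys posterior exist. Learning $\nu$ for all designs takes about $n^{\alpha^*(\nu)}$ of them. The change of regime at $\nu=8$ has a simple interpretation. With equal leverages, each error enters its own standardized residual with weight $\sqrt{d/n}$. The largest error, of order $n^{1/\nu}$, becomes visible near $d=n^{1-2/\nu}$. The kurtosis, reduced by a factor $(d/n)^2$, exceeds its sampling noise $n^{-1/2}$ near $d=n^{3/4}$. The two exponents agree at $\nu=8$.

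The posterior has not been described here at the critical exponent itself, or when $n-p$ grows more slowly than every power of $n$. Outside these cases, the independence Jeffreys prior attains the best worst-case exponent available to invariant procedures, without tuning. This adds a frequentist justification to the recommendation of Vallejos and Steel (2013).
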